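# Limits of Ordinal Conditions for the Existence of Zero-Determinant Strategies in Two-Player Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite two-player symmetric game, repeated without discounting, is known to have a zero-determinant strategy if it contains no generalized rock-paper-scissors cycle and the two payoff functions are not identical. This hypothesis can be checked from the anti-symmetric part of the payoffs alone, and also from their ranking alone. We ask how far it can be weakened in each setting. For the anti-symmetric part, we find the weakest possible condition. For rankings without ties, we prove that no monadic second-order sentence about actions describes the rankings which guarantee a zero-determinant strategy, and that recognizing these rankings is complete for the universal theory of the reals. We also construct, for every $n$, a ranking with $24n+75$ actions which guarantees a zero-determinant strategy for all integer payoffs between $0$ and $2^{2^n}$, but not for all payoffs.

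## 1. Introduction

A player who uses a zero-determinant (ZD) strategy in a repeated game imposes a linear relation on the long-run payoffs, whatever the opponent does. Press and Dyson found such strategies in the prisoner's dilemma [1], and they were later constructed in multi-player social dilemmas [2] and for general action spaces [3]. Ueda proved that a player in a finite game has a ZD strategy exactly when two of the player's actions keep a nontrivial affine combination of payoffs on opposite sides of zero [4]. He called the stage games with this property *ZD games* and asked how they are related to other classes of games. As a first answer, he showed that a two-player symmetric game is a ZD game unless it is a generalized rock-paper-scissors (gRPS) game in the sense of Duersch, Oechssler and Schipper [5]. He also observed that the converse fails.

Later work has followed both results. The exact condition has been extended to mixed actions and to strategies with arbitrary memory [6, 7]. These extensions take the numerical payoffs as given. The non-gRPS condition has been extended to multi-player "unexploitable" games [8], which are again defined only by comparisons between payoffs. Such ordinal conditions are valuable because classes of games are usually specified by inequalities such as $T>R>P>S$, and because they do not depend on how outcomes are converted into utilities. To our knowledge, it has remained open how close an ordinal condition can come to being necessary. The analogous question for dominance has a simple answer: Börgers characterized the actions which are dominated under every utility function consistent with given preferences [9].

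In this paper, we determine how far the non-gRPS theorem can be improved for two-player symmetric games. If only the anti-symmetric part of the payoffs is known, there is a simple optimal condition (Theorem 1). If only the ranking of the payoffs is known, the situation is very different. Rankings without ties can encode arbitrary systems of strict inequalities between ratios (Theorem 2). Three consequences follow:

- The smallest integer counterexample to a proposed ordinal existence theorem can have doubly exponential payoffs (Theorem 3).
- Deciding whether a ranking guarantees a ZD strategy is complete for the universal theory of the reals (Theorem 4).
- Every sufficient condition written in the same logical language as the non-gRPS condition misses infinitely many rankings which guarantee a ZD strategy (Theorem 5). This result needs no complexity assumption.

Section 2 puts the existence condition in geometric form. Section 3 contains the theorems and their proofs. Section 4 discusses their scope.

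## 2. Preliminaries

We consider a two-player symmetric stage game with action set $A=\{1,\dots,L\}$, where $L\ge2$. At the action profile $(a,b)$, player 1 receives $s(a,b)$ and player 2 receives $s(b,a)$. The game is repeated infinitely, with perfect monitoring and no discounting, and $\mathcal S_1,\mathcal S_2$ denote the long-run average payoffs. We write

$$p(a,b):=\bigl(s(a,b),s(b,a)\bigr),\qquad \Pi_a:=\{p(a,b):b\in A\},$$

and call $p(a,b)$ a *payoff point*.

A memory-one strategy $T$ of player 1 is a *ZD strategy* if there are numbers $c_a$ and an affine function $B$ on $\mathbb R^2$, nonzero at some payoff point, such that

$$\sum_{a}c_aT(a\mid a',b')-c_{a'}=B\bigl(p(a',b')\bigr)\qquad(\forall a',b').$$

Such a strategy enforces $B(\mathcal S_1,\mathcal S_2)=0$ [1, 3]. By symmetry, one player has a ZD strategy if and only if the other does.

**Proposition 1** (Ueda [4]). *A game is a ZD game if and only if there are two different actions $a,a'$ and an affine function $B$, nonzero at some payoff point, such that*

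$$B\le0\ \text{ on }\Pi_a,\qquad B\ge0\ \text{ on }\Pi_{a'}.\tag{1}$$

We call two different actions *separable* if (1) holds for some affine $B$ other than the zero function. Two segments *cross* if they are not parallel and meet at a point interior to both. A game has *no ties* if its $L^2$ payoffs $s(a,b)$ are distinct.

**Lemma 1.**

1. *A game without a separable pair is not a ZD game. A game with no ties and with a separable pair is a ZD game.*
2. *Two actions $a,a'$ are not separable if a segment in $\operatorname{conv}\Pi_a$ crosses a segment in $\operatorname{conv}\Pi_{a'}$, or if one of these convex hulls meets the interior of the other.*
3. *The games without a separable pair form an open subset of $\mathbb R^{L^2}$.*
4. *In a game with no ties, if $a,a'$ are separable, then $B$ can be chosen to vanish at two different points of $\Pi_a\cup\Pi_{a'}$.*

*Proof.* (1) The first statement follows from Proposition 1. If there are no ties, $p(a,a)$ and $p(a',a')$ are different points on the diagonal, and $p(a,a')$ is off the diagonal. A nonzero affine function cannot vanish at all three, so Proposition 1 applies.

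(2) A function satisfying (1) vanishes at the common point. It has constant sign on each segment, or on a neighborhood of that point, so it vanishes there too. Hence it is the zero function.

(3) The inequalities (1) are closed conditions, and the coefficient vector of $B$ can be restricted to the unit sphere, which is compact.

(4) The functions satisfying (1) form a polyhedral cone in $\mathbb R^3$. By the proof of part 1, this cone contains no line. If it is nonzero, it has an extreme ray, on which two independent constraints are tight. $\Box$

By parts 1 and 4, whether a game with no ties is a ZD game is a Boolean formula, of size polynomial in $L$, in the signs of the orientation determinants of triples of payoff points. Each determinant is a quadratic polynomial in the payoffs with bounded integer coefficients. In particular, a given payoff table with no ties can be tested in polynomial time.

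The *anti-symmetric part* of the game is $D(a,b):=[s(a,b)-s(b,a)]/2$. The game is *non-gRPS* [5] if

$$\forall A'\subseteq A,\ A'\neq\emptyset\quad\exists a\in A'\quad\forall b\in A':\quad s(a,b)\ge s(b,a).\tag{2}$$

Theorem 2 of Ref. [4] states that such a game is a ZD game. Games with $D=0$ have to be excluded from this statement, as is done explicitly in Ref. [8].

**Definition 1.** A *ranking* is a strict total order on $A\times A$. A *realization* of a ranking is a game whose payoff $s$ is strictly increasing along this order. A ranking is a *ZD ranking* if all its realizations are ZD games.

For example, the order $T>R>P>S$ of the prisoner's dilemma is a ZD ranking.

## 3. Results

### 3.1 The optimal condition on the anti-symmetric part

We first suppose that only $D$ is known.

**Theorem 1.** *Let $D$ be an anti-symmetric $L\times L$ matrix. All symmetric games with anti-symmetric part $D$ are ZD games if and only if $D\neq0$ and there are two different actions $a,a'$ with*

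$$D(a,b)\le0\le D(a',b)\qquad(\forall b).\tag{3}$$

*Proof.* (Sufficiency) As in Ref. [4], we apply Proposition 1 with $B(x,y)=x-y$.

(Necessity) The games in question are $s=D+H$, where $H$ is any symmetric matrix. In the coordinates $\xi=(x-y)/2$ and $\eta=(x+y)/2$, the point $p(a,b)$ is $(D(a,b),H(a,b))$. Let $U$ and $V$ be the sets of actions whose rows in $D$ are nonnegative and nonpositive, respectively. If the condition fails, one of the following four cases occurs. In each case we choose $H$ so that the game is not a ZD game.

(i) $D=0$. Let $H$ be the identity matrix. All the sets $\Pi_a$ consist of the same two points, so a function satisfying (1) vanishes at every payoff point.

(ii) $U=\emptyset$. For each $a$, choose $b(a)$ with $D(a,b(a))<0$. The unordered pairs $\{a,b(a)\}$ are distinct, because anti-symmetry excludes $b(b(a))=a$. Take $0<\delta<\min_a|D(a,b(a))|$ and set

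$$H(a,a)=a\delta,\qquad H(a,b(a))=H(b(a),a)=a\,[D(a,b(a))+\delta].$$

Set the remaining entries to zero. The segment from $p(a,a)$ to $p(a,b(a))$ has slope $a$ and contains $(-\delta,0)$ in its interior. These segments cross pairwise, so no pair of actions is separable.

(iii) $V=\emptyset$. Apply (ii) to $-D$ and reflect the coordinate $\xi$.

(iv) $U=V=\{z\}$. The row and column of $z$ in $D$ vanish, and every other row takes both signs. Apply (ii) on $A\setminus\{z\}$, which makes the actions in this set pairwise inseparable. Take $C$ larger than the absolute values of all entries of $H$ chosen so far. Set $H(z,z)=C$ and $H(z,a)=H(a,z)=-C$ for $a\ne z$. Then $\operatorname{conv}\Pi_z=\{0\}\times[-C,C]$. For each $a\neq z$, this segment crosses a segment joining a point of $\Pi_a$ with $\xi<0$ to one with $\xi>0$. Again no pair is separable. $\Box$

Thus, whenever $D$ guarantees some ZD strategy, it guarantees one enforcing $\mathcal S_1=\mathcal S_2$. Among sign patterns of $D$ without off-diagonal zeros, condition (2) covers $L!$ patterns, while the optimal condition (3) covers $L(L-1)2^{\binom{L-2}{2}}$.

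### 3.2 Rankings which encode systems of inequalities

We next suppose that only the ranking is known. For an increasing triple $u=(u_1,u_2,u_3)$, we define

$$\rho(u):=\frac{u_2-u_1}{u_3-u_1}.$$

This ratio is invariant under increasing affine maps.

**Definition 2.** A *ratio system* consists of real unknowns $v_1<\dots<v_n$ and $m\ge1$ inequalities of the form $\rho(u)>\rho(u')$, where $u$ and $u'$ are increasing triples of unknowns. Each unknown must occur in some inequality.

**Theorem 2.** *From a ratio system with $n$ unknowns and $m$ inequalities, one can construct in polynomial time a ranking with $L=24m+3$ actions, together with $n$ marked action profiles, which has the following property. Real numbers $v_1,\dots,v_n$ are the marked payoffs of some realization which is not a ZD game if and only if they solve the system. In particular, the ranking is a ZD ranking if and only if the system has no solution.*

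A comparison of two ratios says that a point lies on a given side of a segment. We will make two actions inseparable when this comparison holds and separable when it fails. The difficulty is that all other pairs of actions must be inseparable too. We therefore begin by rewriting the system so that all its segments can be made to cross.

*Proof.* (Levels and tests) For each inequality $\rho(u)>\rho(u')$, we introduce a new triple $z$ of unknowns and replace the inequality by $\rho(u)>\rho(z)$ and $\rho(u')<\rho(z)$. We write the resulting inequalities, in order, as

$$\varepsilon_c\,[\rho(u^c)-\rho(z^c)]>0\qquad(c=1,\dots,2m).\tag{4}$$

Here $\varepsilon_c=\pm1$, the triple $u^c$ consists of original unknowns, and $z^c$ is one of the $m$ new triples.

By an *interval* $I$ we mean a pair of new unknowns $I^-<I^+$. For real $x$, we put

$$\rho_I(x):=\frac{x-I^-}{I^+-I^-}.$$

For each $c$ we introduce two *inner* intervals $I_c,J_c$. For each $c$ and $k\in\{1,2,3\}$, we introduce an *outer* interval $F_{c,k}$ and one more unknown $f_{c,k}$. Finally, we introduce two intervals $E$ and $K$.

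We call all these unknowns *levels* and order them as follows. The $v$'s precede the $z$'s, which precede the $f$'s, and each group is ordered by its indices. All three groups lie strictly inside $I_1$. The intervals are nested, strictly at both ends:

$$I_1\subset J_1\subset\dots\subset I_{2m}\subset J_{2m}\subset E\subset F_{1,1}\subset F_{1,2}\subset\dots\subset F_{2m,3}\subset K.\tag{5}$$

With $\varepsilon_{c,k}:=(-1)^k\varepsilon_c$, we call the following $12m$ inequalities *tests*:

$$\begin{aligned}\varepsilon_{c,k}\,[\rho_{I_c}(u^c_k)-\rho_{F_{c,k}}(f_{c,k})]&>0,\\-\varepsilon_{c,k}\,[\rho_{J_c}(z^c_k)-\rho_{F_{c,k}}(f_{c,k})]&>0.\end{aligned}\tag{6}$$

Each test $h$ has the form

$$\varepsilon\,B_h(f,w)>0,\qquad B_h(x,y):=\rho_I(y)-\rho_F(x),\tag{7}$$

for a sign $\varepsilon$, an inner interval $I$, an outer interval $F$, and levels $f,w$. The function $B_h$ decreases in $x$ and increases in $y$. It vanishes on the segment from $(F^-,I^-)$ to $(F^+,I^+)$, which we call the *segment of $h$*.

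(The ranking) There are two *test actions* $h^+,h^-$ for each test $h$, and three further actions $\mathsf R,\mathsf P,\mathsf S$. We first assign a level to every payoff, and call it the *nominal* payoff.

- For $a,b\in\{\mathsf R,\mathsf P,\mathsf S\}$, the payoff $s(a,b)$ is $K^+$ if $a$ beats $b$ in rock-paper-scissors, and $K^-$ otherwise.
- For every test action $b$, the payoff $s(b,h^\pm)$ is $E^\pm$.
- For a test $h$ as in (7), we set

$$\begin{aligned}p(h^\pm,\mathsf R)&=(F^-,I^-),&p(h^\pm,\mathsf S)&=(F^+,I^+),\\p(h^{-\varepsilon},\mathsf P)&=(f,w),&p(h^{\varepsilon},\mathsf P)&=(F^-,I^-).\end{aligned}\tag{8}$$

Each equation in (8) specifies two payoffs. Every profile has now received exactly one level, and every level is used.

To break ties, we give each profile a tag. For $b\in\{\mathsf R,\mathsf P,\mathsf S\}$, the profile $(h^\pm,b)$ has tag $\mp$ and the profile $(b,h^\pm)$ has tag $\pm$. All other profiles have tag $+$. The ranking orders profiles first by level, then by tag with $-$ before $+$, and then lexicographically. For the last rule, we list $\mathsf R,\mathsf P,\mathsf S$ first, followed by the 24 test actions of each original inequality in a fixed order.

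The *reference profile* of a level is its last profile with tag $-$, or its first profile if none has this tag. The marked profiles are the reference profiles of $v_1,\dots,v_n$.

(Necessity) Consider a realization which is not a ZD game, and give each level the payoff of its reference profile as its value. These values respect the order of the levels. A payoff with tag $-$ is at most its nominal value, and a payoff with tag $+$ is at least its nominal value.

Suppose that a test $h$ fails, so that $\varepsilon B_h(f,w)\le0$. Then $\pm B_h\ge0$ at the nominal points of $h^\pm$ in (8). By the choice of tags, the actual points of $h^+$ lie weakly above and to the left of the nominal ones, and those of $h^-$ lie weakly below and to the right. Hence the same inequalities hold at the actual points.

For a test action $b$, the order (5) puts the first coordinate of $p(h^\pm,b)$ strictly inside $F$. It puts the second coordinate above $I^+$ for $h^+$ and below $I^-$ for $h^-$. Therefore

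$$\pm B_h\bigl(p(h^\pm,b)\bigr)>0.\tag{9}$$

Thus $B_h$ separates $h^-$ and $h^+$, and the game is a ZD game by Lemma 1. This contradiction shows that all tests hold.

Now fix $c$, and put $\hat u_k=\rho_{I_c}(u^c_k)$ and $\hat z_k=\rho_{J_c}(z^c_k)$. Adding the two inequalities (6) gives $\varepsilon_{c,k}(\hat u_k-\hat z_k)>0$. If $\varepsilon_c=1$, it follows that

$$\hat u_2-\hat u_1>\hat z_2-\hat z_1,\qquad\hat u_3-\hat u_2<\hat z_3-\hat z_2,$$

and so $\rho(u^c)=\rho(\hat u)>\rho(\hat z)=\rho(z^c)$. If $\varepsilon_c=-1$, all these inequalities are reversed. Hence (4) holds, and the marked payoffs solve the system.

(Sufficiency) Let $v_1,\dots,v_n$ be a solution. We first choose values for the other levels so that all tests hold and their segments cross pairwise.

Choose the new triples successively to the right of $v_n$, so that (4) holds and each has $z_3-z_1>v_n-v_1$. Choose the $f_{c,k}$ further to the right, in the prescribed order.

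For each $c$, take the affine map sending $u^c_1$ to $z^c_1$ and $u^c_3$ to $z^c_3$. Its slope exceeds $1$. By (4), its value at $u^c_2$, minus $z^c_2$, has sign $\varepsilon_c$. Subtracting a small positive multiple of $\varepsilon_c$ gives an affine map $\phi_c$ with the same slope and with

$$\varepsilon_{c,k}\,[\phi_c(u^c_k)-z^c_k]>0\qquad(k=1,2,3).\tag{10}$$

We attach an increasing affine map $g_I$ to each interval $I\ne K$, proceeding along (5). We require that:

- $g_{J_c}=\phi_c\circ g_{I_c}$;
- the slopes increase strictly along (5);
- the ratio of consecutive outer slopes exceeds the ratio of the largest inner slope to the smallest.

The first two requirements are compatible because $\phi_c$ has slope greater than $1$. By (10),

$$\varepsilon_{c,k}\,[g_{I_c}^{-1}(u^c_k)-g_{J_c}^{-1}(z^c_k)]>0.$$

We choose the constant term of $g_{F_{c,k}}$ so that $g_{F_{c,k}}^{-1}(f_{c,k})$ lies strictly between the two numbers in brackets.

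Now set $I^\pm:=g_I(\pm\Lambda)$ for every interval $I\neq K$. For large $\Lambda$, the levels are in the prescribed order. Since

$$\rho_I(x)=\frac{g_I^{-1}(x)+\Lambda}{2\Lambda},$$

all tests hold. The segment of a test is $\{(g_F(\tau),g_I(\tau)):|\tau|\le\Lambda\}$. It lies on a line independent of $\Lambda$ and exhausts that line as $\Lambda\to\infty$. Our choice of slopes makes these $12m$ lines pairwise non-parallel. Hence the segments cross pairwise when $\Lambda$ is large.

Finally, set $K^-=-C$ and $K^+=3C$, where $C$ exceeds the absolute values of all other levels. We check that the game with these nominal payoffs has no separable pair.

(i) Actions belonging to different tests are not separable, because their segments cross.

(ii) Both $\Pi_{h^+}$ and $\Pi_{h^-}$ contain the endpoints of the segment of $h$. A function separating them vanishes at these endpoints, so it is a nonzero multiple of $B_h$. However, $B_h$ takes both signs on $\Pi_{h^{-\varepsilon}}$. It has sign $\varepsilon$ at $(f,w)$, and it has sign $-\varepsilon$ at $p(h^{-\varepsilon},h^{-\varepsilon})$, as in (9).

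(iii) For $a\in\{\mathsf R,\mathsf P,\mathsf S\}$, the set $\Pi_a$ contains $(-C,-C)$, $(3C,-C)$ and $(-C,3C)$. The interior of this triangle contains $\Pi_b$ for every test action $b$. Hence $a$ is separable neither from a test action nor from another of these three actions.

It remains to break the ties. Number the profiles of each level consecutively along the ranking, with the reference profile numbered $0$. Add $j\delta$ to the payoff numbered $j$. For small $\delta>0$, the result realizes the ranking and has the same marked payoffs. By Lemma 1(3), it has no separable pair, so it is not a ZD game. $\Box$

### 3.3 Example

One might try to validate an ordinal condition by testing payoff tables of moderate size. The following example shows that this can fail badly. It uses repeated squaring, as do the coordinate lower bounds for point configurations of Goodman, Pollack and Sturmfels [10].

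**Theorem 3.**

1. *For every $n\ge1$, there is a ranking with $24n+75$ actions which is not a ZD ranking, although every realization with integer payoffs in $[0,2^{2^n}]$ is a ZD game.*
2. *Every ranking with $L$ actions which is not a ZD ranking has a realization which is not a ZD game and whose payoffs are integers in $[0,2^{2^{O(L^2)}}]$.*

*Proof.* (1) Take unknowns

$$w_0<t_n<\dots<t_1<w_1<w_2<w_3<w_4.$$

Write $t_0:=w_1$ and $\theta_i:=\rho(w_0,t_i,w_2)$. We impose the $n+3$ inequalities

$$\rho(w_1,w_2,w_3)>\theta_0,\qquad\rho(w_2,w_3,w_4)>\theta_0,\qquad\theta_0>\rho(w_0,w_2,w_4),\tag{11}$$

$$\theta_{i-1}>\rho(w_0,t_i,t_{i-1})\qquad(i=1,\dots,n).\tag{12}$$

Let $d_i=w_i-w_{i-1}$ and $q=d_2/d_1$. Then (11) says that

$$d_3<qd_2,\qquad d_4<qd_3,\qquad d_3+d_4>q(d_1+d_2),$$

and (12) says that $\theta_i<\theta_{i-1}^2$. The system is solvable: take $(d_1,d_2,d_3,d_4)=(1,3,6,12)$ and $\theta_i=\theta_{i-1}^2/2$.

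In any solution,

$$q(d_1+d_2)<d_3+d_4<q^2(d_1+d_2).$$

Thus $q>1$ and $\theta_0=1/(1+q)<1/2$. It follows that $\theta_n<2^{-2^n}$. An integer solution has $t_n-w_0\ge1$, and therefore $w_2-w_0>2^{2^n}$. Theorem 2 with $m=n+3$ gives the required ranking.

(2) We use the following result of Basu, Pollack and Roy [11]. Suppose that a system of strict polynomial inequalities in $k$ variables, of degree at most $d$ (with $d\ge2$) and with integer coefficients of at most $\tau$ bits, has a real solution. Then it has a rational solution whose numerators and denominators have $\tau d^{O(k)}$ bits.

Take a realization which is not a ZD game. By Lemma 1, we may perturb it so that every orientation determinant which is not the zero polynomial is nonzero. The signs of these determinants and the ranking give strict inequalities of degree at most $2$ in $L^2$ variables. Every solution is a realization which is not a ZD game. Take a rational solution as above, clear denominators, and subtract the smallest payoff. $\Box$

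For $n=10$, we obtain a ranking with 315 actions which passes every test with integer payoffs between $0$ and $2^{1024}$, and yet does not guarantee a ZD strategy.

### 3.4 Relation to ordinally defined classes of games

We now show that ZD rankings have no description comparable to Theorem 1. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences about real polynomial equations and inequalities. It contains NP, and $\forall\mathbb R$ is the class of complementary problems [12].

**Theorem 4.** *Deciding whether a given ranking is a ZD ranking is $\forall\mathbb R$-complete. In particular, it is coNP-hard.*

*Proof.* By the remark after Lemma 1, the existence of a realization which is not a ZD game is an existential sentence of polynomial size. Hence the problem belongs to $\forall\mathbb R$.

For hardness we use simple stretchability, which is $\exists\mathbb R$-complete by the work of Mnëv and Shor [13, 14]; see also Ref. [15]. An instance is a simple arrangement of $n\ge3$ pseudolines. It specifies, for all $i<j<k$, whether the $j$-th pseudoline passes above or below the crossing of the $i$-th and the $k$-th. The question is whether straight lines $\tau\mapsto x_i\tau+y_i$, with $x_1<\dots<x_n$, realize these data.

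A horizontal translation replaces $y_i$ by $y_i+\kappa x_i$. Taking $\kappa$ large and then translating vertically, we may assume that

$$x_1<\dots<x_n<y_1<\dots<y_n.$$

The height of line $j$ above the crossing of lines $i$ and $k$ is

$$(y_k-y_i)\,[\rho(y_i,y_j,y_k)-\rho(x_i,x_j,x_k)].$$

Thus the instance is equivalent to a ratio system with $\binom n3$ inequalities. By Theorem 2, the arrangement is stretchable if and only if the associated ranking is not a ZD ranking. $\Box$

Unless $\mathrm P=\mathrm{NP}$, therefore, no condition which can be checked in polynomial time characterizes ZD rankings. For conditions of the same form as (2), the assumption can be removed.

**Definition 3.** A *monadic criterion* is a finite sentence, the same for all $L$, built from the statements $s(a,b)<s(a',b')$, $a=b$ and $a\in A'$ by Boolean connectives and by quantifiers over actions and over sets of actions.

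Conditions (2) and (3) are monadic criteria. So is the presence or absence of any finite list of ranked subgames. The next result is analogous to the non-definability of real-representable matroids [16].

**Theorem 5.** *Every monadic criterion disagrees with the property of being a ZD ranking on infinitely many rankings. In particular, a monadic criterion which is sufficient for the existence of a ZD strategy fails on infinitely many ZD rankings.*

*Proof.* For $i,j\ge1$, take unknowns

$$o<t_1<\dots<t_i<e<o'<t_{i+1}<\dots<t_{i+j}<e'.$$

Put $\theta_r=\rho(o,t_r,e)$ for $r\le i$ and $\theta_r=\rho(o',t_r,e')$ for $r>i$. Let the $r$-th inequality be

$$\begin{cases}\theta_r<\theta_{r+1}^2&(1\le r<i),\\\theta_i<\theta_{i+j}&(r=i),\\\theta_r>\theta_{r+1}^2&(i<r<i+j),\\\theta_{i+1}<\theta_1&(r=i+j).\end{cases}$$

The inequalities with squares are comparisons of ratios, as in (12), so this is a ratio system. Any solution satisfies

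$$\theta_{i+j}^{2^{j-1}}\le\theta_{i+1}<\theta_1\le\theta_i^{2^{i-1}}<\theta_{i+j}^{2^{i-1}},$$

which forces $j>i$.

Conversely, suppose that $j>i$. Take $\theta_i=1/2$ and $\theta_{i+j}=(1+\delta)/2$. Put $\theta_r=(1-\delta)\theta_{r+1}^2$ for $r<i$, and $\theta_r=(1+\delta)\theta_{r+1}^2$ for $i<r<i+j$. This gives a solution for small $\delta>0$. Hence the ranking $\mathcal R_{i,j}$ supplied by Theorem 2 is a ZD ranking exactly when $j\le i$.

We next describe $\mathcal R_{i,j}$ inside the word $0^i1^j$, identifying the $r$-th inequality with position $r$.

- Apart from $\mathsf R,\mathsf P,\mathsf S$, an action is a position together with one of 24 types.
- Apart from $o,e,o',e',E^\pm,K^\pm$, a level is a position together with one of a fixed finite list of types.
- The unknowns $t$ in the $r$-th inequality sit at position $r$, at position $r+1$, or at an end of one of the two blocks.

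Consequently the level and tag of a profile, the order of levels, and the order of actions are all given by first-order formulas in the order and letters of the word. These formulas do not depend on $i$ or $j$. For each choice of types, the same is therefore true of the statement that $(a,b)$ precedes $(a',b')$.

A quantifier over actions becomes a quantifier over positions and a finite case distinction. A set of actions becomes 24 sets of positions and three truth values. Thus each monadic criterion translates into a monadic second-order sentence on words which holds for $0^i1^j$ exactly when the criterion holds for $\mathcal R_{i,j}$.

By Büchi's theorem [17], every such sentence defines a regular language. Suppose that the criterion were wrong for only finitely many pairs $(i,j)$. Intersecting this language with $\{0^i1^j:i,j\ge1\}$ and changing finitely many words would show that $\{0^i1^j:1\le j\le i\}$ is regular. This contradicts the pumping lemma. Hence the criterion is wrong on rankings with arbitrarily many actions. $\Box$

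## 4. Concluding Remarks

We have examined two ways of weakening the non-gRPS condition for two-player symmetric games. In terms of the anti-symmetric part, the best possible condition is that $D\neq0$, that one action never loses, and that another never wins. In terms of rankings, every sufficient monadic criterion can be improved further, and the exact condition is as hard to decide as the validity of universal statements about real polynomials.

The obstruction comes from ZD strategies of a familiar type. The line $B_h=0$ in the proof of Theorem 2 is a relation $\mathcal S_1-\kappa=\chi(\mathcal S_2-\kappa)$ with $\chi>1$, as for extortionate and generous strategies. In that proof, the slope and the pair of actions which enforces it depend on the numerical payoffs.

Our results concern ZD strategies in the memory-one sense of Ref. [4]. If mixed actions may serve as the two actions in (1), as in Refs. [6, 7], then $\mathcal S_1=\mathcal S_2$ can always be enforced without discounting, because an anti-symmetric matrix game has value zero.

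Two questions remain open. Theorem 3 leaves a gap between $2^{2^{\Omega(L)}}$ and $2^{2^{O(L^2)}}$. Also, our rankings use many actions, and it would be useful to have an explicit list of the ZD rankings for $L=3$ and $L=4$.
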